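\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\step}[1]{\paragraph{$\blacktriangleright$ \emph{#1}}}

\title{Kobayashi compressibility in polynomial time:\\
optimally hard functions force a factor of four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite binary sequence can be compressed nonuniformly, with a separate program for each
prefix, or uniformly in the sense of Kobayashi, with one stream from which all prefixes are
decoded. Without time bounds the two methods achieve the same rate. In polynomial time, a
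doubling argument turns nonuniform compression into uniform compression at the cost of a
factor $4$. We prove that this factor is exact, provided that some polynomial-time function
cannot be inverted on average exponentially faster than by exhaustive search. Under this
hypothesis, which holds relative to a random oracle, there is a sequence with nonuniform
rate $1/4$ and uniform rate $1$. For regular sublinear bounds the worst-case factor is $1$
when the bound is $O(\log n)$ and, under the same hypothesis, $4$ otherwise. Some hypothesis
is needed, since the factor is $1$ if NP is easy on average.

We also show that infinitely often one-way functions exist if and only if some sequence $X$
has polynomial-time programs of length $K(X\restr_n)+O(\log n)$ for its prefixes, but no
probabilistic polynomial-time Kobayashi code with oracle-use $K(X\restr_n)+O(\log n)$.
\end{abstract}

\section{Introduction}
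A finite string is compressible when it has a short program. For an infinite binary sequence
$X$ there are two ways to make the same demand. We may ask that each prefix $X\restr_n$ has a
short program, with no relation between the programs. Or we may follow Kobayashi
\cite{Kob} and ask that the programs be the prefixes of a single stream. Barmpalias and
Downey \cite{BD} call these the nonuniform and the uniform approach, and show that
incompressibility in the uniform sense is exactly Martin-L\"of randomness. Here we ask how
much uniformity costs when decompression has to run in polynomial time.

\subsection{Uniform and nonuniform compressibility in polynomial time}
Logarithms are in base $2$, and $K$ denotes prefix-free complexity. Fix a universal machine
with polynomial simulation overhead, and let $C^T(x\mid y)$ be the length of a shortest program
which prints $x$ on input $y$ within $T$ steps.

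\begin{defi}[Polynomial-time Kobayashi compressibility]
A decoder is an oracle Turing machine $\Phi$ which, on input $1^n$ and with any oracle, halts
in time polynomial in $n$. A sequence $X$ is $u$-compressible in polynomial time if there are a
decoder $\Phi$ and an oracle $Y$ such that, for each $n$, the computation $\Phi^Y(1^n)$ outputs
$X\restr_n$ and reads only the first $u(n)$ bits of $Y$.
\end{defi}

No bound is placed on the effort needed to find $Y$. If $\Phi$ may toss coins, and for each $n$
behaves as required with probability at least $2/3$, we speak of \emph{probabilistic}
polynomial time. Decoders are deterministic unless we say otherwise.

We compare the two approaches on a range of scales. A \emph{gauge} is a nondecreasing unbounded
function $f:\Nat\to\mathbb{Q}_{\geq 0}$, computable in time polynomial in $n$, such that
$f(n+1)\leq f(n)+1$ for all $n$ and
\begin{equation}\label{eq:doubling}
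f(n^h)\geq 2f(n)\quad\text{for some integer $h$ and all large $n$.}
\end{equation}
It is \emph{flat} if $f(n+1)-f(n)\to 0$. Up to asymptotic equivalence, the flat gauges include
$(\log n)^a$ for rational $a>0$ and $n^a$ for rational $a\in(0,1)$.

\begin{defi}[Nonuniform and uniform rates]
Given a gauge $f$, let
\begin{align*}
\kappa_f(X)&=\inf_{t\ \mathrm{polynomial}}\ \limsup_n\ C^{t(n)}(X\restr_n\mid n)/f(n),\\
\rho_f(X)&=\inf\{\beta\geq 0 : \text{$X$ is $(\beta f+c)$-compressible in polynomial time for some $c$}\}.
\end{align*}
When $f(n)=n$ we write $\kappa(X)$ and $\rho(X)$.
\end{defi}

Clearly $\rho(X)\leq 1$. The obvious way to make a stream out of separate programs is to
describe $X$ again from the beginning whenever $f$ doubles. This gives the following bound.

\begin{prop}\label{prop:four}
For every gauge $f$ and every $X$ we have $\kappa_f(X)\leq\rho_f(X)\leq 4\kappa_f(X)$.
\end{prop}

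\subsection{Hardness of inversion}
Let $F$ be a polynomial-time function on strings. An \emph{inverter} for $F$ is a probabilistic
algorithm which receives $1^k$ and $F(x)$, for a uniformly random $x\in\{0,1\}^k$. It succeeds if
it outputs some $x'\in\{0,1\}^k$ with $F(x')=F(x)$. Inverters take no advice, and their running
time is measured on a random access machine.

\begin{defi}[Hard functions]
Given $\gamma\in(0,1)$, we say that $F$ is $\gamma$-hard if the success probability of every
inverter with running time $O(2^{\gamma k})$ tends to $0$. It is optimally hard if it is
$\gamma$-hard for every $\gamma<1$. It is infinitely often one-way if, for every polynomial-time
inverter and every $c$, the success probability is below $k^{-c}$ for infinitely many $k$.
\end{defi}

The existence of an optimally hard function is a strong hypothesis. It is an average-case form
of the belief that exhaustive search is sometimes unavoidable \cite{Trakh}, and it describes the
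security expected of an ideal hash function. The exclusion of advice matters, since circuits
can beat exhaustive search exponentially \cite{HIW}.

\subsection{Previous work on the cost of uniformity}
Without time bounds, uniformity costs very little. Doty \cite{Doty} showed that the best lower
and upper rates of oracle-use are the lower and upper limits of $K(X\restr_n)/n$. Barmpalias and
Lewis-Pye \cite{BL} proved the much finer statement that
\begin{equation}\label{eq:BL}
\text{every $X$ is computable from some oracle with use $K(X\restr_n)+\log n$.}
\end{equation}
Two positive results are known under time bounds. Balc\'azar, Gavald\`a and Hermo \cite{BGH}
showed that the uniform and nonuniform approaches agree for bounds of the form $O(\log n)$, with
the multiplicative constant left free; see \cite[Section 1.3]{BD}. Nandakumar, Akhil S and Tiwari
\cite{NAT} showed that the analogues of $\kappa$ and $\rho$ defined by \emph{lower} limits
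coincide. A lower limit only requires a good code at infinitely many lengths, whereas
Kobayashi's definition constrains all lengths.

Time-bounded symmetry of information is a neighbouring problem. It fails if one-way functions
exist \cite{LW}, an average-case version of its failure characterizes them \cite{HILNO}, and it
holds if NP is easy on average \cite{Hir,GK}. Its failure does not by itself rule out a good
Kobayashi code. The decoder holds the code of the prefix that it has produced, and this code may
contain information which is hard to recover from the prefix. The cryptographic notion which
allows for such a hidden state is the inaccessible entropy of Haitner, Reingold, Vadhan and Wee
\cite{HRVW}. We borrow from them the idea of inverting a function by steering an online generator
towards a prescribed output.

The constant $4$ is familiar as the optimal deterministic ratio in online bidding \cite{CKNY}.
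That result explains why $4$ cannot be improved by rescheduling the fresh descriptions. Our task
is to prove a lower bound against arbitrary decoders.

\subsection{Our results}
\subsubsection{The factor four}
Our main result is that any improvement of the constant in Proposition \ref{prop:four} yields an
exponential improvement over exhaustive search, for every polynomial-time function.

\begin{thm}[The cost of uniformity at linear rates]\label{thm:linear}
\leavevmode
\begin{enumerate}[\hspace{0.5cm}(a)]
\item For each $\beta<4$ there is $\gamma<1$ such that, if $\rho(X)\leq\beta\kappa(X)$ for all $X$,
then no function is $\gamma$-hard.
\item If an optimally hard function exists, then for each rational $\alpha\in(0,1/4]$ there is $X$
with $\kappa(X)=\alpha$ and $\rho(X)=4\alpha$.
\end{enumerate}
\end{thm}

Under the hypothesis of (b), the case $\alpha=1/4$ gives a sequence whose prefixes all have fast
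programs of length $n/4+o(n)$, although no polynomial-time Kobayashi code saves a fixed fraction
of the bits. By Proposition \ref{prop:four} this cannot happen below $1/4$.

On smaller scales, the logarithmic bound of \cite{BGH} turns out to be the threshold.

\begin{thm}[The cost of uniformity at sublinear rates]\label{thm:flat}
Let $f$ be a flat gauge.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item If $f(n)=O(\log n)$, then $\rho_f(X)=\kappa_f(X)$ for all $X$.
\item If $f(n)$ is not $O(\log n)$ and an optimally hard function exists, then there is $X$ with
$\kappa_f(X)=1$ and $\rho_f(X)=4$.
\end{enumerate}
\end{thm}

\begin{coro}\label{coro:oracle}
If programs and decoders have free access to a common random oracle, then with probability $1$
the conclusions of Theorems \ref{thm:linear}(b) and \ref{thm:flat}(b) hold with no hardness
hypothesis.
\end{coro}

Any exponential hardness is enough to separate the two rates. On the other hand, an unconditional
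separation would show that NP is hard on average, and hence that $\mathrm{P}\neq\mathrm{NP}$.

\begin{thm}[Equality and separation of the rates]\label{thm:weak}
\leavevmode
\begin{enumerate}[\hspace{0.5cm}(a)]
\item If $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, then $\rho_f(X)=\kappa_f(X)$ for all gauges $f$
and all $X$.
\item If a $\gamma$-hard function exists, then for each $\beta<1+\gamma$ there is $X$ with
$\kappa(X)>0$ and $\rho(X)\geq\beta\kappa(X)$.
\end{enumerate}
\end{thm}

We do not know whether optimal hardness is necessary for the factor to be $4$.

\subsubsection{Logarithmic redundancy and one-way functions}
At the precision of \eqref{eq:BL} we obtain an equivalence. In the spirit of \cite{AFMV}, call $X$
\emph{shallow} if $C^{t(n)}(X\restr_n\mid n)\leq K(X\restr_n)+O(\log n)$ for some polynomial $t$.
For these sequences the time bound costs almost nothing in the nonuniform approach.

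\begin{thm}[Kobayashi compressibility and one-way functions]\label{thm:owf}
The following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item there is no infinitely often one-way function;
\item every shallow $X$ is $\big(K(X\restr_n)+O(\log n)\big)$-compressible in probabilistic
polynomial time.
\end{enumerate}
\end{thm}

The implication from (a) to (b) adapts known tools to streams. These are the inverters of
Impagliazzo and Luby \cite{IL} and arithmetic coding with a probabilistic predictor, as used for
finite strings by Hirahara, Lu and Nanashima \cite{HLN}. See also \cite{MMP} on the relation between
efficient compression and prediction.

\section{The factor four}
We may assume that $F$ maps $\{0,1\}^k$ to strings of one fixed length, between $k$ and $k^{O(1)}$,
since injective padding does not affect hardness.

We use the strong extractors of Raz, Reingold and Vadhan \cite{RRV}, with error $1/k$, in the
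following form. For inputs of any fixed length between $k$ and $k^{O(1)}$ and for $m\leq k$, there
are maps $\Ext_m(z,e)$ with $m$-bit values and seeds $e$ of length $(\log k)^{O(1)}$, uniformly
computable in polynomial time, such that for large $k$:
\begin{equation}\label{eq:ext}
\parbox{12.5cm}{if $Z$ has min-entropy at least $m+3\log k$ and $E$ is an independent uniform seed,
then $(E,\Ext_m(Z,E))$ is within statistical distance $1/k$ of uniform.}
\end{equation}

\subsection{Proof of Proposition \ref{prop:four}}
The part of the oracle that a decoder reads is, up to a constant number of bits, a polynomial-time
program for $X\restr_n$ given $n$. Hence $\kappa_f\leq\rho_f$.

Now let $\alpha>\kappa_f(X)$. For large $i$ let $n_i$ be the largest $n$ with $f(n)\leq 2^i$, and
take a polynomial-time program of length at most $\alpha 2^i$ for $X\restr_{n_i}$ given $n_i$.
Let $Y$ be the concatenation of these programs, each preceded by a self-delimiting code of its
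length. If $n_{i-1}<n\leq n_i$, the decoder runs the $i$th program and truncates its output. As
$f(n)>2^{i-1}$, it reads at most
\[
\alpha 2^{i+1}+O(i^2)\leq (4\alpha+o(1))f(n)
\]
bits. By \eqref{eq:doubling} we have $n_i<n^h$, so the running time is polynomial in $n$. \qed

\subsection{Searching through the codes of a string}
Fix a decoder $\Phi$ and a nondecreasing $u:\Nat\to\Nat$ which has bounded increments and is
computable in time polynomial in $n$. A \emph{code} for a string $\sigma$ is a string $p$ of length
$u(|\sigma|)$ such that, for every $n\leq|\sigma|$, the computation $\Phi^p(1^n)$ outputs
$\sigma\restr_n$ and reads only the first $u(n)$ bits of $p$. Let $S(\sigma)$ be the set of codes for
$\sigma$, and put
\[
m(\sigma)=u(|\sigma|)-\log|S(\sigma)|.
\]
So $2^{-m(\sigma)}$ is the probability that a uniformly random stream begins with a code for
$\sigma$. The function $m$ is nonnegative and does not decrease when $\sigma$ is extended. If
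$\sigma$ has a code, then $m(\sigma)\leq u(|\sigma|)$.

Suppose that $\sigma$ has a code and $b\geq u(0)$. Let $s\leq|\sigma|$ be the largest number such that
$|S(\sigma\restr_n)|\leq 2^b$ for all $n\leq s$. We say that $\sigma$ is \emph{$b$-accessible} if
\begin{equation}\label{eq:access}
m(\sigma)\leq m(\sigma\restr_s)+b.
\end{equation}
Codes for such a string can be found by enumeration up to $s$ and random guessing after $s$.

\begin{lem}\label{lem:list}
There is a probabilistic algorithm which, given $\sigma$ and integers $N\geq|\sigma|$, $b\geq u(0)$
and $d\geq 0$, lists at most $2^{d+2}$ strings in time $2^{b+d}(N+b+d)^{O(1)}$ and has the following
property. If $\sigma$ is $b$-accessible and $\tau$ is an extension of $\sigma$ of length $N$ with
$m(\tau)\leq m(\sigma)+d$, then $\tau$ is listed with probability at least $1/2$.
\end{lem}
\begin{proof}
Compute $S(\sigma\restr_0),S(\sigma\restr_1),\dots$ in turn, obtaining each set by testing the
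boundedly many extensions of each member of the previous one. Stop at the end of $\sigma$, or when
a set has more than $2^b$ members. This finds $s$ and $S(\sigma\restr_s)$. If the latter is empty,
list nothing.

A trial consists of choosing a uniform member of $S(\sigma\restr_s)$ and extending it by random bits
to a string $p$ of length $u(N)$. We keep $p$ if it begins with a code for $\sigma$. Perform trials
until $2^{d+2}$ strings have been kept or $2^{b+d+5}$ trials have been made, and list the outputs
$\Phi^p(1^N)$ of the kept strings.

By \eqref{eq:access}, a trial is kept with probability $2^{m(\sigma\restr_s)-m(\sigma)}\geq 2^{-b}$.
By Markov's inequality we run out of trials with probability at most $1/8$. Each kept string is a
code for $\tau$ with probability $2^{m(\sigma)-m(\tau)}\geq 2^{-d}$, independently of the others. So
$2^{d+2}$ kept strings all miss $\tau$ with probability at most $e^{-4}$. These bounds leave room for
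the small error in simulating uniform choices by coin tosses.
\end{proof}

\subsection{A bidding lemma}
The constant $4$ enters through the next lemma, which extends the lower bound for online bidding.
In the application, $m_j$ measures the cost of producing a sequence up to level $j$, and $\beta_1j$
is the budget. Alternative (A) corresponds to spelling out the next segment. Alternative (B)
corresponds to paying, at an earlier level, for a fresh description of size about $j$.

\begin{lem}\label{lem:bid}
Let $0<\beta_1<\beta_2<4$. There are integers $13<J_0<J_1$ such that, for every nondecreasing sequence
of reals $m_1,\dots,m_{J_1}$ with $0\leq m_j\leq\beta_1j$, some $j\in[J_0,J_1)$ satisfies neither of
the following:
\begin{enumerate}[\hspace{0.5cm}(A)]
\item $m_{j+1}\geq m_j+\beta_2$;
\item $m_i+j-9\leq\min\{m_j,\beta_1 i\}$ for some $i$ with $1\leq i<j$.
\end{enumerate}
\end{lem}
\begin{proof}
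Choose $J_0$ so that $g=1-13/J_0$ exceeds $\beta_1/4$, and choose $L$ so that
$g(4g/\beta_1)^{L-1}>\beta_1$. We fix $J_1$ at the end. Suppose that every $j\in[J_0,J_1)$ satisfies
(A) or (B), and call such a $j$ \emph{marked} if (A) fails. Put $w_j=\beta_1j-m_j$. Then
$0\leq w_j\leq 4j$ and $w_{j+1}\leq w_j+4$, while for unmarked $j\in[J_0,J_1)$ we have
\begin{equation}\label{eq:drop}
w_{j+1}\leq w_j-(\beta_2-\beta_1).
\end{equation}

We claim that for each marked $j>5J_0$ there is a marked $i<j$ with
\begin{equation}\label{eq:pred}
m_i+gj\leq\min\{m_j,\beta_1i\}.
\end{equation}
Let $i'$ witness (B) for $j$. Then $w_{i'}\geq j-9>4J_0$, so $i'>J_0$ and $w_{i'}>w_{J_0}$. By
\eqref{eq:drop} the interval $[J_0,i')$ contains a marked number. Let $i$ be the last one. Then
\[
w_i\geq w_{i+1}-4\geq w_{i'}-4\geq j-13\geq gj
\qquad\text{and}\qquad
m_i+gj\leq m_{i'}+j-9\leq m_j,
\]
which proves the claim.

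Write $r_j=m_j/j$, so that $0\leq r_j\leq\beta_1$. By \eqref{eq:pred} we have $r_i<\beta_1$ and
$i/j\geq g/(\beta_1-r_i)>1/4$. Therefore
\[
r_j\ \geq\ g+r_i\cdot\frac{i}{j}\ \geq\ \frac{g\beta_1}{\beta_1-r_i}\ \geq\
\max\Big\{g,\ \frac{4g}{\beta_1}\,r_i\Big\},
\]
where the last step uses $4r_i(\beta_1-r_i)\leq\beta_1^2$. If a marked $j$ exceeded $J=5\cdot 4^LJ_0$,
we could apply the claim $L$ times in succession and obtain
$r_j\geq g(4g/\beta_1)^{L-1}>\beta_1$. So no number above $J$ is marked, and \eqref{eq:drop} gives
\[
w_{J_1}\leq 4(J+1)-(\beta_2-\beta_1)(J_1-J-1).
\]
For a sufficiently large $J_1$ this is negative, a contradiction.
\end{proof}

\subsection{Construction of a sequence with no short code}
Both of our lower bounds with constant $4$ follow from the next statement, in which $1/0=\infty$.

\begin{thm}\label{thm:main}
Let $f$ be a gauge which is not $O(\log n)$. Put $a=\limsup_n\,(f(n+1)-f(n))$ and $B=\min\{4,1/a\}$.
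\begin{enumerate}[\hspace{0.5cm}(a)]
\item For each rational $\beta\in(0,B)$ there is $\gamma<1$ such that, if a $\gamma$-hard function
exists, then some $X$ has $\kappa_f(X)\leq 1$ and $\rho_f(X)\geq\beta$.
\item If an optimally hard function exists, then some $X$ has $\kappa_f(X)\leq 1$ and
$\rho_f(X)\geq B$.
\end{enumerate}
\end{thm}

We build $X$ by finite extensions. Each extension displays a few bits from each member of a chain
of strings, in which $x_{j-1}$ is a hash of $F(x_j)$. The string $x_j$ is then a fast program for
everything displayed so far. An inverter which is given $F(x_j)$ knows everything displayed before
$x_j$, and can use the decoder to predict what comes next.

\step{Parameters.}
Given $\beta$, choose rationals $\beta<\beta_1<\beta_2<\beta_3<B$ with $\delta=\beta_3-\beta_2\leq 1$.
Take $J_0,J_1$ from Lemma \ref{lem:bid}, put
\[
\gamma=1-\delta/(3J_1),
\]
and let $F$ be $\gamma$-hard. Fix a decoder $\Phi$, a constant $c\in\Nat$ and a string $\sigma$, and let
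$u=\lfloor\beta f\rfloor+c$. We look for an extension $\tau$ of $\sigma$ which has no code with respect
to $\Phi$ and $u$.

For an integer $q$ and $1\leq j\leq J_1$, let $n_j$ be the least $n$ with $f(n)\geq jq$. We let $q$ tend
to infinity through values for which $\beta_2q$ and $\beta_3q$ are integers and
\begin{equation}\label{eq:small}
\log n_{J_1}=o(q).
\end{equation}
To find such values, take numbers $n$ along which $f(n)/\log n\to\infty$, and round $f(n)$ down to a
multiple $q$ of the common denominator of $\beta_2,\beta_3$. Then \eqref{eq:doubling} gives
$n_{J_1}\leq n^{O(1)}$.

For large $q$ we have $jq\leq f(n_j)<jq+1$. Since $\beta<\beta_1$ and $a<1/\beta_3$, it follows that for
large $q$
\begin{equation}\label{eq:levels}
n_1>|\sigma|,\qquad u(n_j)\leq\beta_1jq,\qquad n_{j+1}-n_j\geq\beta_3q.
\end{equation}

\step{Chains.}
A \emph{chain} consists of strings $x_j\in\{0,1\}^{jq}$ for $J_0\leq j<J_1$, together with seeds $e_j$,
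such that
\[
x_{j-1}=\Ext_{(j-1)q}(F(x_j),e_j)\qquad\text{for $J_0<j<J_1$.}
\]
The seeds have total length $(\log q)^{O(1)}$. A chain determines a string $\tau$ of length $n_{J_1}$ as
follows. It begins with $\sigma$. For $J_0\leq j<J_1$, the first $\beta_3q$ bits of $x_j$ are written
immediately after $\tau\restr_{n_j}$. All other bits are $0$. There is room for this by
\eqref{eq:levels}. Observe that $F(x_j)$ and the seeds determine $\tau\restr_{n_j}$.

\step{The inverters.}
For each $j\in[J_0,J_1)$ we define an inverter $I_j$. On input $1^k$ and $y$, where $k=jq$, it does the
following for every possible tuple of seeds.
\begin{enumerate}[\hspace{0.5cm}(1)]
\item Treating $y$ as $F(x_j)$, compute the lower members of the chain and the corresponding
candidate for $\tau\restr_{n_j}$.
\item Apply Lemma \ref{lem:list} to this candidate, with $N=n_{j+1}$, $b=(j-5)q$ and $d=\beta_2q$.
\item From each listed string, read the $\beta_3q$ bits which follow the first $n_j$ bits. Try all
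their extensions to length $k$, and output any which $F$ maps to $y$.
\end{enumerate}
We stop $I_j$ after $2^{\gamma k}$ steps, so it is subject to the $\gamma$-hardness of $F$. For the values
of $q$ under consideration, \eqref{eq:small} shows that the whole computation takes at most
\[
2^{o(q)}\big(2^{(j-5+\beta_2)q}+2^{(\beta_2+j-\beta_3)q}\big)\leq 2^{k-\delta q+o(q)}
\]
steps. Since $\gamma k\geq k-\delta q/3$, it is not interrupted when $q$ is large.

Call $x\in\{0,1\}^{jq}$ \emph{easy} if $I_j$ inverts $F(x)$ with probability at least $1/2$. By
$\gamma$-hardness, the proportion of easy strings tends to $0$.

\step{There is a chain with no easy member.}
Let $k=jq$ with $j\in[J_0,J_1)$, and let $x$ be uniform in $\{0,1\}^k$. Call $y$ \emph{heavy} if
$\Pr[F(x)=y]\geq 2^{-k+q/2}$. Making $\lceil 2^{k-q/2}\rceil$ random guesses inverts each heavy $y$ with
probability at least $1-1/e$, and takes time $O(2^{\gamma k})$. Hence $F(x)$ is heavy with probability
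$o(1)$. Conditioned on not being heavy, $F(x)$ has min-entropy at least $k-q/2-1$. By \eqref{eq:ext},
the distribution of $\Ext_{k-q}(F(x),e)$ for a uniform seed $e$ is within $o(1)$ of uniform.

Now choose $x_{J_1-1}$ and all seeds uniformly and independently. By downward induction over the fixed
number of levels, the distribution of each $x_j$ is within $o(1)$ of uniform. So with probability
$1-o(1)$ no $x_j$ is easy. Fix such a chain, with $q$ large, and its string $\tau$.

\step{The string $\tau$ has no code.}
Suppose that it has one, and let $m_j=m(\tau\restr_{n_j})/q$. This sequence is nondecreasing, and
$0\leq m_j\leq\beta_1j$ by \eqref{eq:levels}. By Lemma \ref{lem:bid}, some $j\in[J_0,J_1)$ satisfies
neither (A) nor (B).

We show that $\tau\restr_{n_j}$ is $b$-accessible for $b=(j-5)q$. If it is not, then the number $s$ in
the definition of accessibility satisfies
\[
m(\tau\restr_{n_j})>m(\tau\restr_s)+b,\qquad s<n_j,\qquad
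u(s+1)-m(\tau\restr_{s+1})>b.
\]
Here the second inequality follows from the first, and the third from the maximality of $s$. As
$u(n_1)\leq 4q\leq b$, the third forces $s\geq n_1$. So $n_i\leq s<n_{i+1}$ for some $i$ with
$1\leq i<j$. The first inequality now gives $m_j>m_i+j-5$, and the third gives
$\beta_1(i+1)-m_i>j-5$. Since $\beta_1<4$, these imply (B), contrary to the choice of $j$.

As (A) also fails, $m(\tau\restr_{n_{j+1}})\leq m(\tau\restr_{n_j})+\beta_2q$. By Lemma \ref{lem:list},
when $I_j$ tries the true seeds on input $F(x_j)$, it lists $\tau\restr_{n_{j+1}}$ with probability at
least $1/2$. In that event step (3) finds a preimage. So $x_j$ is easy, a contradiction.

\step{Assembling the sequence.}
Consider $n>n_{J_0}$, and let $j<J_1$ be the largest index with $n_j<n$. The first $n$ bits of
$\tau0^\omega$ can be computed from $n$, $x_j$, the seeds, $\sigma$ and the numbers $q,J_0,J_1,\beta_3$.
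We take $q$ so large that all data other than $n$ and $x_j$, together with the interpreter, have a
self-delimiting description of length at most $\sqrt q$. Since $jq\leq f(n)=O(n)$, we obtain
\begin{equation}\label{eq:cheap}
C^{t(n)}\big((\tau0^\omega)\restr_n\mid n\big)\leq f(n)+\sqrt{f(n)}\qquad\text{for all $n>n_{J_0}$,}
\end{equation}
where the polynomial $t$ depends only on $F$ and $f$. The prefixes of $\tau$ of length at most $n_{J_0}$
are prefixes of $\sigma0^\omega$.

For (a), start from the empty string and perform this extension once for each pair $(\Phi,c)$. Let
$X$ be the limit. Every sufficiently long prefix of $X$ is covered by \eqref{eq:cheap} at some stage,
so $\kappa_f(X)\leq 1$. For each $\Phi$ and $c$ some prefix of $X$ has no code, so
$\rho_f(X)\geq\beta$. For (b), use one optimally hard $F$ throughout and run through all triples
$(\beta,\Phi,c)$ with rational $\beta\in(0,B)$. This completes the proof of Theorem \ref{thm:main}. \qed

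\subsection{Proof of Theorems \ref{thm:linear} and \ref{thm:flat}(b), and of Corollary \ref{coro:oracle}}
If $f$ is flat, or $f(n)=\alpha n$ with rational $\alpha\in(0,1/4]$, then $B=4$. For Theorem
\ref{thm:linear}(a), apply Theorem \ref{thm:main}(a) to $f(n)=n/4$ and a positive rational
$\beta'\in(\beta,4)$. A $\gamma$-hard function would give $X$ with $\kappa(X)\leq 1/4$ and
$\rho(X)\geq\beta'/4>\beta\kappa(X)$. For Theorems \ref{thm:linear}(b) and \ref{thm:flat}(b), take $X$
from Theorem \ref{thm:main}(b). Then $4\leq\rho_f(X)\leq 4\kappa_f(X)\leq 4$, so equality holds
throughout.

These proofs relativize to any oracle which is available to programs, decoders and inverters. For the
corollary, it remains to find an optimally hard function relative to a random oracle. Read from the
oracle a random function $F:\{0,1\}^k\to\{0,1\}^k$ for each $k$. Consider an inverter which makes at most
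$T$ queries to $F$, including a query for its answer. Resampling the value at $x$ makes its view
independent of $x$, and changes nothing until $x$ is queried. So it queries $x$ with probability at most
$T2^{-k}$. Each new query other than $x$ returns $F(x)$ with probability $2^{-k}$. Hence its success
probability, averaged over the oracle, is at most $2T2^{-k}$. For $T=O(2^{\gamma k})$ this is summable in
$k$, so the success probability tends to $0$ for almost every oracle. There are only countably many
inverters and rationals $\gamma<1$ to consider. \qed

\section{When uniformity costs nothing}
\subsection{Proof of Theorems \ref{thm:flat}(a) and \ref{thm:weak}(a)}
We must show that $\rho_f(X)\leq\kappa_f(X)$ if $f(n)=O(\log n)$ or
$\mathrm{DistNP}\subseteq\mathrm{AvgP}$. From the latter hypothesis we only need the theorem of Hirahara
\cite{Hir} and of Goldberg and Kabanets \cite{GK} that it yields a polynomial $p$ with
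\begin{equation}\label{eq:soi}
C^{p(T)}(x\mid y)+C^{p(T)}(y)\leq C^T(x,y)+\log p(T)\qquad\text{for all $x,y$ and $T\geq|x|+|y|$.}
\end{equation}

Fix rationals $\alpha>\kappa_f(X)$ and $\epsilon>0$. For large $i$ let $k_i=(1+\epsilon)^i$, let $n_i$ be
the largest $n$ with $f(n)\leq k_i$, and let $\sigma_i=X\restr_{n_i}$. There is a polynomial $t$ with
$C^{t(n_i)}(\sigma_i\mid n_i)\leq\alpha k_i$ for all large $i$. Choose $W$ with
$\sum_{i\geq W}(1+\epsilon)^{-i}\leq\epsilon$. By \eqref{eq:doubling}, $n_{i+W}$ is bounded by a
polynomial in $n_i$.

Put $c_i=C^{t'(n_i)}(\sigma_{i+1}\mid\sigma_i)$, where $t'$ is a sufficiently large polynomial. Ignoring the
condition gives $c_i\leq\alpha k_{i+1}+O(\log i)$. We claim that for large $j$
\begin{equation}\label{eq:window}
\sum_{j-W\leq i<j}c_i\leq(\alpha+\epsilon)k_j.
\end{equation}

First consider those $j$ with $k_j\leq A\log n_j$, where $A$ is any fixed constant. Let $Z$ be the set of
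$n_j$-bit strings printed, on input $n_j$ and within $t(n_j)$ steps, by programs of length at most
$\alpha k_j$. This set contains $\sigma_j$ and can be listed in time polynomial in $n_j$. Let $N_i$ be the
number of its members which extend $\sigma_i$. Order the extensions of $\sigma_i$ of length $n_{i+1}$ that
occur as prefixes in $Z$ by decreasing number of extensions in $Z$. Then $\sigma_{i+1}$ has rank at most
$N_i/N_{i+1}$, so $c_i\leq\log(N_i/N_{i+1})+O(\log j)$ for $j-W\leq i<j$. The sum telescopes to at most
$\alpha k_j+O(\log j)$. If $f(n)=O(\log n)$, a suitable $A$ covers all large $j$.

Now assume \eqref{eq:soi}. A program for $\sigma_{i+1}$ becomes a program for the pair
$(\sigma_{i+1},\sigma_i)$ with $O(\log n_j)$ further bits and polynomial overhead. Apply \eqref{eq:soi} to
these pairs successively for $i=j-1,\dots,j-W$. As $W$ is fixed, all time bounds remain polynomial in
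$n_j$. Adding the inequalities bounds the sum in \eqref{eq:window} by $\alpha k_j+A'\log n_j$, for a
constant $A'$ which does not depend on $A$. With $A=A'/\epsilon$ this proves \eqref{eq:window} for the
remaining $j$.

Hardwire some $\sigma_{i_0}$ into the decoder, and let $Y$ be the concatenation of self-delimiting versions
of the programs which witness $c_i$ for $i\geq i_0$. For $n_{j-1}<n\leq n_j$ the decoder runs the programs
with $i<j$, in time polynomial in $n$. It reads at most
\[
(\alpha+\epsilon)k_j+\alpha\sum_{i\leq j-W}k_i+O(j^2)\leq(\alpha+\epsilon+\alpha\epsilon+o(1))k_j
\]
bits, and $k_j<(1+\epsilon)f(n)$. Letting $\epsilon\to 0$ and $\alpha\to\kappa_f(X)$ completes the proof. \qed

\section{One-way functions and the redundancy of codes}
\subsection{Blocks which are hard to encode}\label{sec:blocks}
Fix a polynomial-time function $F$ and an integer $D\geq 1$. We use the familiar device of hashing both
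$F(x)$ and $x$; compare \cite{IL}. Given $x\in\{0,1\}^k$, a number $d\leq k$ and seeds $e_1,e_2$, let
$\Delta=\lceil 6\log k\rceil$ and
\[
v=e_1\ast e_2\ast\Ext_{k-d-\Delta}(F(x),e_1)\ast\Ext_{d-\Delta}(x,e_2),
\]
where $\ast$ is concatenation and a nonpositive subscript gives the empty string. Then
$k+|e_1|+|e_2|-2\Delta\leq|v|\leq k+(\log k)^{O(1)}$.

Let $k$ be large and $|\sigma|\leq\log k$. Form a string $\tau$ by padding $\sigma$ with zeros to length
$\lfloor\sqrt k\rfloor$, then writing the bits of $v$, each followed by $D-1$ zeros, and finally writing
$x$. If $K(v)\geq|v|-3$ we call $\tau$ a \emph{$k$-block over $\sigma$}. Let $\ell(n)$ be the number of bits
of $v$ which lie in the first $n$ positions. The function $\ell$ depends only on $k$ and $d$.

For a $k$-block $\tau$ and $\eta=(\tau0^\omega)\restr_n$ we have
\begin{equation}\label{eq:profile}
\begin{gathered}
\ell(n)-O(\log k)\leq K(\eta)\leq\ell(n)+O(\log(k+n)),\\
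C^{t(n)}(\eta\mid n)\leq\ell(n)+O(\log k)\quad\text{if $n\geq\lfloor\sqrt k\rfloor$,}
\end{gathered}
\end{equation}
where the constants and the polynomial $t$ depend only on $F$ and $D$. The lower bound holds because $v$ is
computable from $\eta,k,d$ and its remaining $|v|-\ell(n)$ bits. For the upper bounds, we supply $\sigma,k,d$
together with the first $\ell(n)$ bits of $v$ if $\eta$ does not reach $x$, and together with $x,e_1,e_2$
otherwise.

Given a probabilistic decoder $\Phi$, say that a block $\tau$ is \emph{$r$-coded} if there is an oracle $Y$
such that for each $n\leq|\tau|$, with probability at least $2/3$, the computation $\Phi^Y(1^n)$ outputs
$\tau\restr_n$ and reads only the first $\ell(n)+r$ bits of $Y$.

\begin{lem}\label{lem:block}
Fix $\Phi$, $\sigma$ and a polynomial-time integer function $r$ with $0\leq r(k)\leq k$ for large $k$. Suppose
that for all large $k$ every $k$-block over $\sigma$ is $r(k)$-coded. Then $F$ has an inverter with running
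time $2^{r(k)}k^{O(1)}$ which succeeds with probability at least $1/2$ for all large $k$.
\end{lem}
\begin{proof}
On input $y=F(x)$ the inverter tries each $d\leq k$. It chooses uniform seeds and forms a string $v'$ in the
same way as $v$, except that it uses fresh random bits in place of $\Ext_{d-\Delta}(x,e_2)$.

Let $P_d$ be the set of $x$ such that the number of $k$-bit preimages of $F(x)$ lies in $(2^{d-1},2^d]$. With
probability $1-o(1)$, a uniform $x$ lies in some $P_d$ of size at least $2^k/k^2$. Condition on $x\in P_d$ for
such a $d$. Then $F(x)$ has min-entropy at least $k-d-2\log k$, and $x$ has min-entropy at least $d-1$ given
any value of $F(x)$. By \eqref{eq:ext}, the pair $(F(x),v')$ is within $1/k$ of $(F(x),v)$, and $v'$ is within
$1/k$ of uniform. So with probability at least $7/8-2/k$ we have $K(v')\geq|v'|-3$, and $v'$ is the string $v$
formed from some preimage $x'$ of $y$. In that event there is a $k$-block $\tau$ which ends in $x'$, and the
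inverter knows all of $\tau$ before $x'$.

Write $r=r(k)$. For a string $\eta$ of length $n\leq|\tau|$, let $R(\eta)$ be the set of strings $p$ of length
$\ell(n)+r$ such that, with probability greater than $1/2$, the computation $\Phi^p(1^n)$ outputs $\eta$
without reading beyond $p$. For fixed $n$ these sets are disjoint and computable from $n,k,d$. The coding
theorem gives $K(\eta)\leq\ell(n)+r-\log|R(\eta)|+O(\log k)$. So by \eqref{eq:profile},
\begin{equation}\label{eq:width}
|R(\tau\restr_n)|\leq 2^rk^{O(1)}.
\end{equation}

The inverter starts with all strings of length $r$ and moves along the known part of $\tau$. At position $n$
it extends its candidates in all ways to length $\ell(n)+r$, which adds at most one bit. It runs $\Phi$ on each
candidate $O(k)$ times, and retains those for which at least $3/5$ of the runs produce $\tau\restr_n$ without
reading further. It abandons this value of $d$ if the bound \eqref{eq:width} is exceeded. By the Chernoff
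bound, with probability $1-o(1)$ all retained strings lie in the sets $R(\tau\restr_n)$, and the prefixes of a
fixed oracle which $r$-codes $\tau$ are always retained.

The function $\ell$ is constant after the end of $v'$. Hence one of the final candidates produces all of $\tau$
on input $1^{|\tau|}$ with probability at least $2/3$. Running $\Phi$ on each final candidate $k$ times, and
testing the last $k$ bits of each output, finds a preimage of $y$ with probability $1-o(1)$. The overall
success probability is at least $7/8-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}(b)}
Let $F$ be $\gamma$-hard. We may assume that $1\leq\beta<1+\gamma$. Choose $D$ and a rational $\gamma'$ with
$\beta-1+\beta/D<\gamma'<\gamma$, and let $r(k)=\lfloor\gamma'k\rfloor$. Within a $k$-block we have
$n\leq\sqrt k+D\ell(n)+k$. So for each constant $c$ and all large $k$,
\[
\beta n/D+c-\ell(n)\leq(\beta-1+\beta/D)k+o(k)\leq r(k).
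\]
By Lemma \ref{lem:block}, for each $\Phi$ and $\sigma$ there are arbitrarily large $k$ such that some
$k$-block over $\sigma$ is not $r(k)$-coded. Build $X$ by extending to such a block once for each pair
$(\Phi,c)$, with $k$ large enough for the displayed inequality. Then $\rho(X)\geq\beta/D$. Since
$\ell(n)\leq n/D+1$, we get $\kappa(X)\leq 1/D$ from \eqref{eq:profile}. Finally $\kappa(X)>0$ by Proposition
\ref{prop:four}. \qed

\subsection{Proof of Theorem \ref{thm:owf}}
\step{Proof that $\neg$(a) implies $\neg$(b).}
Let $F$ be infinitely often one-way and take $D=1$. Run through all pairs $(\Phi,c)$, where $\Phi$ is a
probabilistic decoder. By Lemma \ref{lem:block} we can extend the current string to a $k$-block, with $k$ as
large as we wish, which is not $c\lceil\log k\rceil$-coded by $\Phi$. Let $X$ be the limit.

From position $\lfloor\sqrt k\rfloor$ of one block until the end of the padding of the next, $X$ agrees with
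$\tau0^\omega$ and $\log k=O(\log n)$. So $X$ is shallow by \eqref{eq:profile}. Suppose that some $\Phi$
decodes $X$ with use $K(X\restr_n)+O(\log n)$. By \eqref{eq:profile} there is then a single $c$ such that each
block in the construction is $c\lceil\log k\rceil$-coded by $\Phi$. This contradicts the choice of the block
for $(\Phi,c)$.

\step{Proof that (a) implies (b).}
We use the theorem of Impagliazzo and Luby \cite{IL} in the following form. If there is no infinitely often
one-way function, then for each polynomial-time $G$ and each $c$ there is a probabilistic polynomial-time $I$
such that, for all large $k$ and uniform $x\in\{0,1\}^k$, the pairs $(x,G(x))$ and $(I(1^k,G(x)),G(x))$ are
within statistical distance $k^{-c}$.

Let $X$ be shallow, with a nondecreasing time bound $t$. We decode in phases, each of which extends
$X\restr_M$ to $X\restr_N$, where $N=M^2$ has the form $2^{2^i}$. Finitely many phases are hardwired, so we may
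assume that $N$ is large.

Consider the following sampler. Choose $n\in[1,N]$, a length below $2N$ and a program of that length, each
uniformly. Run the program on input $n$ for $t(N)$ steps, and pad or truncate the output to $N$ bits, using
$0^N$ if there is no output. Let $Q(\eta)$ be the probability that the result extends $\eta$. By shallowness
for the lower bound, and the coding theorem for the upper bound, there is an integer $a\geq 1$, independent
of $N$, with
\begin{equation}\label{eq:Q}
N^{-a}\leq Q(X\restr_n)\cdot 2^{K(X\restr_n)}\leq N^a\qquad\text{for $M\leq n\leq N$.}
\end{equation}
As $K(X\restr_{n+1})\leq K(X\restr_n)+O(1)$, the numbers $q_n=Q(X\restr_{n+1})/Q(X\restr_n)$ are at least
$N^{-3a}$ for $M\leq n<N$. Put $b=3a+4$.

\emph{Predicting the next bit.} Let $G$ take a number $n<N$ and the coins of the sampler, and return $N$, $n$
and the first $n$ bits of the sample. We pad its input so that the input length determines $N$ and is at least
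$N$. Inverting $G$ and rerunning the sampler gives a probabilistic polynomial-time predictor, which on input
$\eta$ outputs $1$ with some probability $\pi(\eta)$. For a sufficiently large $c$ we have
\[
\sum_{|\eta|=n}\big|Q(\eta)\pi(\eta)-Q(\eta1)\big|\leq N^{-2b}\qquad\text{for each $n<N$.}
\]
Call $\eta$ \emph{bad} if $Q(\eta)>0$ and $|\pi(\eta)-Q(\eta1)/Q(\eta)|>N^{-b}$. The bad strings of length $n$
have total $Q$-weight at most $N^{-b}$, and can be computed from $n$ and $N$. By the coding theorem each of
them satisfies
\[
K(\eta)\leq-\log Q(\eta)-(b-3)\log N+O(1).
\]
Since $b-3>a$, it follows from \eqref{eq:Q} that $X\restr_n$ is not bad for $M\leq n<N$.

\emph{Making the predictions reproducible.} We use shifted rounding, as in \cite{SZ,HLN}. Let
$\theta=N^{-b}/(N+1)$ and consider the $N+1$ grids $N^{-b}\mathbb{Z}+s\theta$ for $0\leq s\leq N$. Each of the
at most $N$ values $\pi(X\restr_n)$ is at distance less than $\theta/2$ from at most one grid. So some grid is
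at distance at least $\theta/2$ from all of them. The code for the phase begins with its index $s$. The decoder
estimates $\pi(X\restr_n)$ within $\theta/4$ by sampling, with failure probability at most $2^{-N}$, and rounds
down to this grid. Unless an estimate fails, the result is a number $P_n$ which does not depend on the coin
tosses and is within $2N^{-b}$ of the $Q$-probability that $X\restr_n$ is followed by $1$.

\emph{Decoding.} We run an arithmetic decoder with precision $L=N^b$. Its state is a pair of integers
$0\leq z<W$. Initially $W=L$, and $z$ is given by the next $\log L$ oracle bits. At position $n$ let
$W_1=\max\{0,\lfloor P_nW\rfloor\}$. If $z<W_1$, output $1$ and replace $W$ by $W_1$. Otherwise output $0$ and
subtract $W_1$ from both $z$ and $W$. Then, while $W<L$, read an oracle bit $y$ and replace $(z,W)$ by
$(2z+y,2W)$. After each step $L\leq W<2L$.

As long as the output agrees with $X$, the value of $W$ and the number $R$ of bits read by the arithmetic
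decoder depend only on the position. By induction, exactly $W$ strings of length $R$ lead to this output, one
for each value of $z$. The ratio $W/2^R$ starts at $1$, and the step at position $n$ multiplies it by at least
\[
q_n-3N^{-b}\geq q_n(1-N^{-2})>0.
\]
In particular some string decodes the whole phase correctly, and we append it to the oracle. When $X\restr_n$
has been produced we have $W/2^R\geq Q(X\restr_n)/(2Q(X\restr_M))$. By \eqref{eq:Q}, the number of bits read in
the phase up to this point, including the index $s$, is at most
\[
K(X\restr_n)-K(X\restr_M)+O(\log N).
\]
On adding over the phases, the complexities telescope and the error terms form a geometric series. For
$M<n\leq N$ we have $N<n^2$, so the total use is $K(X\restr_n)+O(\log n)$ and the running time is polynomial in
$n$. The probability that any estimate fails is at most the sum of $N2^{-N}$ over the phases which are not
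hardwired, and this is below $1/3$. This proves (b). \qed

\end{document}
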